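# Convex Paths in Closed Efficient Outcome Sets and Sharp Length Bounds for Convex Multiobjective Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient outcome set of a convex multiobjective programming problem is connected but usually not convex. We consider problems with a compact feasible set and any number of objectives. If the efficient outcome set is closed, as it is for linear programs and for strictly convex objectives, we prove that any two of its points are joined inside it by a path along which every objective is a convex function of the parameter. Without closedness, the same holds up to an error of arbitrarily small total variation. Up to that error, each objective varies along the path by at most twice its range, and the factor two is optimal. For closed efficient sets we also prove a version with several parameters, in which the objectives are subharmonic. We give an algorithm for generating short chains of efficient outcome points and an application to convex multiplicative programming.

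## 1. Introduction

Let $X\subset\mathbb R^n$ be a nonempty compact convex set and let $f_1,\dots,f_p$, $p\ge2$, be finite convex functions on $\mathbb R^n$. We study the problem

$$\operatorname{Min} f(x)=(f_1(x),\dots,f_p(x)),\quad\text{s.t. } x\in X. \tag{$VP_X$}$$

Inequalities between vectors are understood componentwise, and $a\gg b$ means that all of them are strict. A point $y$ of a set $Q\subset\mathbb R^p$ is *efficient* if no other point $y'\in Q$ satisfies $y'\le y$. It is *weakly efficient* if no $y'\in Q$ satisfies $y\gg y'$. We write $Y=f(X)$ for the *outcome set* and $E$ for its set of efficient points, the *efficient outcome set*.

The nonconvexity of $E$ is a basic difficulty in generating it and in optimizing over it. Thuy, Kim, and Thien [1] generate outcome points by intersecting line segments with the boundary of the convex set $Y+\mathbb R^p_+$, and they apply this to multiplicative programming. Their Proposition 2.3 states that the intersection points are always efficient. This would let one move through $E$ as easily as over a convex surface. For $p=3$, however, such a point can be merely weakly efficient (Example 2.10). Moreover, $E$ can have arbitrarily many deep indentations (Example 2.11). We therefore ask how much convexity survives inside $E$, and how far one must travel between two efficient outcomes without passing through a dominated one.

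The general results known to us are topological. Peleg [2] proved that $E$ is contractible. Connectedness and contractibility were developed further by Naccache [3], Bitran and Magnanti [4], Luc [5], and Benoist [6]. Recently Hieu [7] proved connectedness of the weakly efficient solution set for convex polynomial problems without boundedness. Hamada et al. [8] describe the efficient set of smooth strongly convex problems as a simplex under a rank condition. These theorems do not bound the length of a connecting path in a general convex problem. The usual path, obtained by interpolating the weights of a weighted sum, can be arbitrarily long even for three linear objectives of bounded range (Example 2.11).

A *path* is a continuous map $\gamma:[0,1]\to\mathbb R^p$. We call it *convex* if each component $\gamma_j$ is a convex function. Our aims are the following.

(i) We show that any two points of $E$ are joined by a convex path in the closure of $E$, and hence in $E$ when $E$ is closed (Theorem 2.3). They are always joined by a path in $E$ that differs from a convex path by arbitrarily small total variation (Theorem 2.6). For closed $E$, continuous boundary data in $E$ on a bounded convex domain extend to a continuous map into $E$ with subharmonic components (Theorem 2.8).

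(ii) We deduce sharp length bounds (Corollary 2.7). In particular, the worst ratio between the Euclidean diameter of $E$ measured along paths in $E$ and its ordinary diameter has order $\sqrt p$. We also give an algorithm that joins two efficient outcomes by a short chain of efficient outcomes.

(iii) For positive objectives, we bound the total ascent needed to travel within $E$ to a global solution of

$$\min\ \prod_{j=1}^p f_j(x),\quad\text{s.t. } x\in X. \tag{$CP_X$}$$

To our knowledge, the existence of convex efficient paths for every $p$ is new even for linear programs. Section 2 treats (i) and (ii) and gives examples showing sharpness. Section 3 treats (iii).

## 2. Joining Efficient Outcome Points for Problem $(VP_X)$

### 2.1. Theoretical Basis

Put $G=Y+\mathbb R^p_+$, $K=\operatorname{conv}Y$, and $e=(1,\dots,1)$. The set $G$ is closed and convex, and its efficient set is $E$. The set $K$ is compact, and $E\subset Y\subset K\subset G$. A point of $G$ is *properly efficient* if it minimizes $\langle w,\cdot\rangle$ over $G$ for some $w\gg0$. Such points belong to $E$. The ideal point $y^m$ and the ranges of the objectives are

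$$y^m_j=\min_{y\in G}y_j,\qquad R_j=\sup_{y\in E}y_j-y^m_j,\qquad R=\sum_{j=1}^pR_j. \tag{2.1}$$

We denote total variation by $V$. The $\ell_1$ length of a path is $L(\gamma)=\sum_jV(\gamma_j)$. A convex path $\beta$ from $a$ to $b$ satisfies

$$\beta(t)\le(1-t)a+tb,\qquad V(\beta_j)=a_j+b_j-2\min_t\beta_j(t). \tag{2.2}$$

Continuous maps into the efficient set are a standard tool in contractibility proofs [2, 5]. We use the exponential smoothing of the search along a ray in direction $e$.

**Proposition 2.1.** *For every $\theta>0$ there is a continuous map $r_\theta:K\to E$, with properly efficient values, such that $r_\theta(z)\le z+\theta e$ for all $z\in K$.*

*Proof.* Let $\kappa=\theta/\ln p$ and
$$F(y,z)=\sum_{j=1}^p\exp\big((y_j-z_j)/\kappa\big).$$
Since $F$ is strictly increasing in each $y_j$, its minimum over $y\in G$ is attained in the compact set $Y$. The minimizer $r_\theta(z)$ is unique by strict convexity. Uniqueness and compactness of $Y$ give continuity in $z$. The gradient of $F$ in $y$ is strictly positive, so the optimality condition shows that $r_\theta(z)$ is properly efficient. Finally, each term of $F(r_\theta(z),z)$ is at most $F(z,z)=p$, which gives the inequality. □

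**Proposition 2.2.** *Let $a\in E$ and $y^k\in G$. If $\limsup_k y^k_j\le a_j$ for every $j$, then $y^k\to a$.*

*Proof.* The sequence is bounded, because $y^k\ge y^m$. Each cluster point belongs to $G$ and is at most $a$, so it equals $a$. □

In particular, $r_\theta(a)\to a$ as $\theta\to0$. This is the density theorem of Arrow, Barankin, and Blackwell [9].

Applying $r_\theta$ to a line segment gives a path in $E$, but gives no control of its oscillation. We instead look for a chain in which *every* interior point is the image of the midpoint of its neighbours. Midpoint replacement is familiar from Birkhoff's curve shortening [10]. Here the equilibrium comes from a fixed point theorem.

**Theorem 2.3.** *Any two points $a,b\in E$ are joined by a convex path in $\operatorname{cl}E$. In particular, if $E$ is closed, they are joined by a convex path in $E$.*

*Proof.* Let $N\ge2$, $\theta=N^{-3}$, $y^0=a$, and $y^N=b$. Brouwer's theorem, applied on the compact convex set $K^{N-1}$, gives points $y^1,\dots,y^{N-1}$ with

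$$y^k=r_\theta\Big(\frac{y^{k-1}+y^{k+1}}2\Big),\qquad k=1,\dots,N-1. \tag{2.3}$$

These points belong to $E$, and $y^{k-1}-2y^k+y^{k+1}\ge-2\theta e$. Put $c^k=y^k-\theta k(N-k)e$. Then $c^0=a$, $c^N=b$, and

$$c^{k-1}-2c^k+c^{k+1}\ge0,\qquad \|c^k-y^k\|_\infty\le\frac1{4N}. \tag{2.4}$$

Thus the piecewise linear path $\beta^N$ with $\beta^N(k/N)=c^k$ is convex.

The paths $\beta^N$ are uniformly bounded. By convexity, they have a common Lipschitz constant on each compact subinterval of $(0,1)$. A subsequence therefore converges on $[0,1]$, uniformly on each such subinterval. Its limit $\gamma$ has convex components, with $\gamma(0)=a$ and $\gamma(1)=b$.

For $0<t<1$, (2.4) shows that $\gamma(t)$ is the limit of the efficient points $y^{\lfloor Nt\rfloor}$. Hence $\gamma(t)\in\operatorname{cl}E$. The map $\gamma$ is continuous on $(0,1)$. Since $\gamma(t)\le(1-t)a+tb$, Proposition 2.2 gives continuity at both endpoints. □

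*Remark 2.4.* In the following two cases $E$ is closed, and there is a continuous path $x(t)$ of efficient solutions from outcome $a$ to outcome $b$ with every $f_j(x(t))$ convex.

(a) Suppose all $f_j$ are strictly convex. If $x'\ne x$ and $f(x')\le f(x)$, their midpoint improves on $x$ in every objective. So $E$ equals the closed set of weakly efficient points of $Y$, and $f$ is injective on the compact set $X\cap f^{-1}(E)$. The path lifts through its continuous inverse.

(b) Suppose $G$ is polyhedral, as in a linear program. Then $E$ is a finite union of closed faces. Start with $t_0=0$. Given $t_i<1$, choose one of these faces that contains $\gamma(t)$ for a sequence $t\downarrow t_i$, and let $t_{i+1}$ be the last time at which $\gamma$ lies in it. No face is chosen twice, so the process ends. Linear interpolation of the points $\gamma(t_i)$ gives a *polygonal* convex path in $E$. Interpolating preimages of its vertices gives outcomes at most this path, and hence equal to it by efficiency.

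Convex paths characterize closed efficient outcome sets.

**Corollary 2.5.** *A nonempty compact set $S\subset\mathbb R^p$ of pairwise incomparable points is the efficient outcome set of some problem $(VP_X)$ if and only if any two of its points are joined by a convex path in $S$.*

*Proof.* Necessity is Theorem 2.3. Conversely, (2.2) shows that $S+\mathbb R^p_+$ is convex. For $X=\operatorname{conv}S$ and $f(x)=x$ we thus have $G=S+\mathbb R^p_+$, whose efficient set is $S$. □

For $p\ge3$ the set $E$ need not be closed [9], and the limit in Theorem 2.3 might contain dominated points. We avoid them by widening the ordering cone, as in Henig's approach to proper efficiency [11].

**Theorem 2.6.** *Let $a,b\in E$ and $\varepsilon>0$. There are a path $\gamma$ in $E$ and a convex path $\beta$ in $\mathbb R^p$, both from $a$ to $b$, such that $L(\gamma-\beta)\le\varepsilon$. Moreover, $\gamma(t)$ is properly efficient for $0<t<1$.*

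*Proof.* We proceed in three steps.

*Step 1 (properly efficient endpoints).* For $0<\eta\le1$ let $T_\eta y=y+\eta\langle e,y\rangle e$. This linear map is symmetric and invertible, and $T_\eta^{-1}\to I$ as $\eta\to0$. The components of $T_\eta f$ are convex. Let $E^\eta$ be their efficient outcome set.

If $a$ minimizes $\langle w,\cdot\rangle$ over $Y$ with $w\gg0$, then $T_\eta a$ minimizes $\langle T_\eta^{-1}w,\cdot\rangle$ over $T_\eta Y$. For small $\eta$ we have $T_\eta^{-1}w\gg0$, so $T_\eta a\in E^\eta$. The same holds for $b$. Theorem 2.3 now gives a path $\gamma$ in $Y$ from $a$ to $b$ such that $T_\eta\gamma$ is a convex path in $\operatorname{cl}E^\eta$.

Each point $T_\eta\gamma(t)$ lies on the boundary of the convex set $T_\eta Y+\mathbb R^p_+$. It therefore minimizes $\langle v,\cdot\rangle$ there for some nonzero $v\ge0$. Hence $\gamma(t)$ minimizes $\langle T_\eta v,\cdot\rangle$ over $Y$. Since $T_\eta v\gg0$, it is properly efficient.

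By (2.2), the paths $T_\eta\gamma$ have values and lengths bounded independently of $\eta$. Thus
$$\gamma-T_\eta\gamma=(T_\eta^{-1}-I)T_\eta\gamma$$
tends to zero uniformly and in length. Obtain $\beta$ by adding to $T_\eta\gamma$ the affine function of $t$ that restores the endpoints $a,b$. For small $\eta$ this proves the theorem when $a$ and $b$ are properly efficient.

*Step 2 (a short path from an arbitrary $a\in E$).* Let $c^k,d^k$ be properly efficient points tending to $a$. Join them by paths $\gamma^k,\beta^k$ from Step 1 with $L(\gamma^k-\beta^k)\le1/k$. Then
$$\gamma^k(t)\le(1-t)c^k+td^k+e/k.$$
Proposition 2.2, applied to $\gamma^k(t_k)$ for arbitrary $t_k$, shows that $\gamma^k\to a$ uniformly. Hence $\beta^k\to a$ uniformly. By (2.2), $L(\beta^k)\to0$, and so $L(\gamma^k)\to0$.

Fix $\delta>0$. It follows that $a$ has nested neighbourhoods $U_0\supset U_1\supset\cdots$ with this property: any two properly efficient points of $U_k$ are joined by a path of properly efficient points of length at most $2^{-k-1}\delta$. Choose properly efficient $a^k\in U_k$ with $a^k\to a$, and concatenate the paths from $a^k$ to $a^{k+1}$. Adding the limit point gives a path between $a^0$ and $a$ of length at most $\delta$. Its points are properly efficient, except possibly the endpoint $a$. Construct $b^0$ and a path to $b$ in the same way.

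*Step 3 (gluing).* Step 1 gives paths $\gamma^0,\beta^0$ from $a^0$ to $b^0$ with $L(\gamma^0-\beta^0)\le\delta$. The path
$$\beta(t)=\beta^0(t)+(1-t)(a-a^0)+t(b-b^0)$$
is convex, and $L(\gamma^0-\beta)\le3\delta$. Choose $\tau\in(0,1/2)$ so that $\gamma^0$ and $\beta$ have length at most $\delta$ on each of $[0,\tau]$ and $[1-\tau,1]$.

Set $\gamma=\gamma^0$ on $[\tau,1-\tau]$. On $[0,\tau]$, let $\gamma$ follow the short path from $a$ to $a^0$ and then $\gamma^0$ up to $\gamma^0(\tau)$. Treat the other end similarly. Each of the three intervals contributes at most $3\delta$ to $L(\gamma-\beta)$. Take $\delta=\varepsilon/9$. □

Let $D_q$ be the diameter of $E$ in the $\ell_q$ norm, $1\le q\le\infty$.

**Corollary 2.7.** *For all $a,b\in E$ and $\varepsilon>0$ there is a path $\gamma$ in $E$ from $a$ to $b$ such that*

$$V(\gamma_j)\le a_j+b_j-2y^m_j+\varepsilon\le2R_j+\varepsilon,\qquad j=1,\dots,p, \tag{2.5}$$

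*and $L(\gamma)\le5D_1+\varepsilon$. Its $\ell_q$ length is therefore at most*

$$5p^{1-1/q}D_q+\varepsilon. \tag{2.6}$$

*If $E$ is closed, one can take $\varepsilon=0$.*

*Proof.* Take $\gamma,\beta$ with $L(\gamma-\beta)\le\delta=\varepsilon/5$. For closed $E$, take $\gamma=\beta$ and $\delta=0$. Then $\|\gamma(t)-\beta(t)\|_1\le\delta$, so $\min\beta_j\ge y^m_j-\delta$. Now (2.5) follows from (2.2).

Put $c=\beta(1/2)$. Extending the two chords through the midpoint gives $\min\beta_j\ge2c_j-\max\{a_j,b_j\}$. Consequently,
$$V(\beta_j)\le|a_j-b_j|+2(a_j-c_j)+2(b_j-c_j).$$
Since $c$ is within $\delta$ of $E$, summation gives $L(\beta)\le5D_1+4\delta$, and hence $L(\gamma)\le5D_1+5\delta$. Finally, $\|v\|_q\le\|v\|_1\le p^{1-1/q}\|v\|_q$ gives (2.6). □

With two or more parameters, convexity of all components can be impossible (Example 2.10). Subharmonicity, which is the same as convexity for one parameter, can still be achieved.

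We use two classical facts [12]. First, continuous boundary data on a bounded convex domain have a harmonic extension that is continuous up to the boundary. Second, a locally integrable function with nonnegative distributional Laplacian agrees almost everywhere with a subharmonic function. The latter is upper semicontinuous and equals, at each point, the limit of its averages over small balls.

**Theorem 2.8.** *Suppose $E$ is closed. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded open convex set. Every continuous map $g:\partial\Omega\to E$ has a continuous extension $u:\operatorname{cl}\Omega\to E$ whose components are subharmonic in $\Omega$.*

*Proof.* Let $H$ be the harmonic extension of $g$. The maximum principle, applied to linear functions of $H$, shows that its values lie in $K$. Choose a smooth radial function $\phi$, supported in the unit ball, such that $\rho=\phi^2$ has integral one. For small $s>0$ put
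$$\rho_s(\xi)=s^{-d}\rho(\xi/s),\qquad \mu=\int|\xi|^2\rho(\xi)\,d\xi,\qquad \Omega_s=\{\xi\in\Omega:\operatorname{dist}(\xi,\partial\Omega)>s\}.$$

*Step 1 (a fixed point).* The measurable maps $\Omega\to K$ form a closed convex subset of $L^2$. Send such a map $u$ to the map equal to $r_{s^3}(\rho_s*u)$ on $\Omega_s$ and to $H$ elsewhere. For fixed $s$, the convolutions have a common Lipschitz constant and depend continuously on $u$ in the uniform norm. Since $r_{s^3}$ is uniformly continuous, this operator is continuous and has relatively compact image. Schauder's theorem gives a fixed point $u^s$, which we define at every point by the formula above.

Choose $c$ with $|\xi|^2\le c$ on $\Omega$, and put
$$v^s=u^s+\frac{2s}{\mu}\,(|\xi|^2-c)\,e.$$
Since $\rho_s*|\xi|^2=|\xi|^2+\mu s^2$, Proposition 2.1 gives

$$v^s\le\rho_s*v^s-s^3e\quad\text{on }\Omega_s. \tag{2.7}$$

We have $H=\rho_s*H$ on $\Omega_s$ and $v^s\le H$ elsewhere. Thus $M=\sup_\Omega(v^s_j-H_j)$ satisfies $M\le\max\{0,M-s^3\}$. It follows that $v^s\le H$ throughout $\Omega$.

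*Step 2 (strong convergence).* We use a Caccioppoli estimate. Fix $j$, and let $v$ be $v^s_j$ plus a constant, independent of $s$, that makes it nonnegative. On $\Omega_s$, (2.7) yields
$$Q_s(\xi):=\int\rho_s(\xi-\xi')\big(v(\xi')-v(\xi)\big)^2d\xi'\le(\rho_s*v^2)(\xi)-v(\xi)^2.$$
For $\zeta\in C_c^\infty(\Omega)$ and small $s$, we obtain
$$\int\zeta^2Q_s\le\int v^2(\rho_s*\zeta^2-\zeta^2)=O(s^2).$$
The Cauchy–Schwarz inequality, with $\int\nabla\rho=0$ and $\nabla\rho=2\phi\nabla\phi$, gives
$$|\rho_s*v-v|^2\le Q_s,\qquad|\nabla(\rho_s*v)|^2\le Cs^{-2}Q_s.$$
So $\rho_s*v$ is locally bounded in $W^{1,2}$ and differs from $v$ by $O(s)$ in $L^2_{\rm loc}$. By Rellich's theorem, along a sequence $s\to0$ the maps $v^s$ and $u^s$ converge in $L^2_{\rm loc}$ and almost everywhere to a common limit $u$. Almost everywhere, $u\in E$ and $u\le H$.

For a nonnegative test function $\zeta$, (2.7) also gives
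$$0\le s^{-2}\int v^s_j\,(\rho_s*\zeta-\zeta)\longrightarrow\frac{\mu}{2d}\int u_j\,\Delta\zeta.$$
Replace each $u_j$ by its subharmonic representative. Averaging shows that $u\le H$ everywhere in $\Omega$.

*Step 3 (continuity).* Fix $\xi\in\Omega$. By upper semicontinuity, the averages of $(u_j-u_j(\xi))_+$ over shrinking balls about $\xi$ tend to zero. So do those of $u_j-u_j(\xi)$, and hence those of $|u_j-u_j(\xi)|$. Since $E$ is closed and $u\in E$ almost everywhere, $u(\xi)\in E$.

Set $u=g$ on $\partial\Omega$. Because $u\le H$, all components are upper semicontinuous on $\operatorname{cl}\Omega$. All values of $u$ are efficient, so Proposition 2.2 shows that $u$ is continuous. □

### 2.2. The Algorithm

Theorem 2.3 does not supply a fast way to compute a convex path. A chain of length $O(R)$, which need not be convex, can be generated by convex programming alone. No closedness assumption is required.

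Fix $\varepsilon>0$. For a reference point $c$, write
$$\sigma(y)=\sum_jy_j,\qquad s(y,c)=\sum_j(y_j-c_j)_+.$$
Thus $s(y,c)$ is the total deterioration in passing from $c$ to $y$, and

$$\|y-c\|_1=\sigma(c)-\sigma(y)+2s(y,c). \tag{2.8}$$

We use three convex programs, in which $y\in G$ stands for $x\in X$, $f(x)\le y$:

$$\min\{\sigma(y)+s(y,c):y\in G\}, \tag{$P_1(c)$}$$

$$\min\{s(y,c):y\in G,\ \sigma(y)\le\sigma(c)-\varepsilon\}, \tag{$P_2(c)$}$$

$$\min\Big\{\sum_j(y_j-z_j)^2/\lambda_j:y\in G\Big\}. \tag{$P_3(z)$}$$

All subgradients of the objective of $P_1(c)$ lie in $[1,2]^p$. Its solution therefore minimizes $\langle w,\cdot\rangle$ over $G$ for some $w\in[1,2]^p$, namely a multiplier vector of the constraints $f(x)\le y$.

The first stage below is a descent in the spirit of Ekeland's principle [13]. The second uses compromise solutions in the sense of Yu [14].

**Algorithm 1.** The input consists of $a,b\in E$ and $\varepsilon>0$.

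*Step 1 (Descent).* Start a list with $c=a$.

(1.1) Solve $P_1(c)$, obtaining $c'$ and a multiplier $w$.

(1.2) **If** $\sigma(c')\ge\sigma(c)-\varepsilon$, **then** append $c'$, set $a'=c'$ and $w^a=w$, and close the list. **Else** replace $c$ by a solution of $P_2(c)$, append it, and return to (1.1).

Build a second list from $b$ in the same way, ending at $b'$ with multiplier $w^b$.

*Step 2 (Connection).* Compute $y^m$ and set
$$\lambda_j=\max\{a'_j,b'_j\}-y^m_j+\varepsilon/p,\qquad \Lambda=\sum_j\lambda_j,\qquad N=\lceil\Lambda/\varepsilon\rceil,$$
$$z^a_j=a'_j-\lambda_jw^a_j,\qquad z^b_j=b'_j-\lambda_jw^b_j.$$
Solve $P_3\big(z^a+\frac kN(z^b-z^a)\big)$ for $k=1,\dots,N-1$. Output the first list, these solutions, and the second list in reverse order.

**Theorem 2.9.** *Algorithm 1 solves at most $5R/\varepsilon+p+3$ convex programs. It returns at most $3R/\varepsilon+5$ points of $E$, beginning with $a$ and ending with $b$. Consecutive points have $\ell_1$ distance at most $3\varepsilon$.*

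*Proof.* Suppose the current point $c$ is efficient, and put $\Gamma=\sigma(c)-\sigma(c')$. The point $c'$ is efficient, and comparison with $c$ in $P_1(c)$ gives $s(c',c)\le\Gamma$. If $\Gamma\le\varepsilon$, then (2.8) gives $\|c'-c\|_1\le3\varepsilon$.

If $\Gamma>\varepsilon$, the point $c+(\varepsilon/\Gamma)(c'-c)$ is feasible for $P_2(c)$ and has value at most $\varepsilon$. The feasible set is compact, so a solution $y$ exists. Every feasible point has positive value because $c$ is efficient.

Let $y'\in G$ and $y'\le y$. Then $y'$ is also optimal. If $\sigma(y')<\sigma(c)-\varepsilon$, moving $y'$ slightly towards $c$ would preserve feasibility and lower its value. Hence all such $y'$, including $y$, satisfy $\sigma(y')=\sigma(c)-\varepsilon$. Therefore $y$ is efficient, and (2.8) gives $\|y-c\|_1\le3\varepsilon$. Since $\sigma$ falls by $\varepsilon$, each list uses $P_2$ at most $R/\varepsilon$ times.

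In Step 2, every reference point $z$ satisfies $y^m\gg z$. The objective of $P_3(z)$ is thus strictly increasing on $G$, and its solution is efficient. The optimality conditions show that the solutions for $z^a$ and $z^b$ are $a'$ and $b'$.

The solution map is the projection onto $G$ in the norm $|v|_\lambda=(\sum_jv_j^2/\lambda_j)^{1/2}$, so it is nonexpansive in that norm. Since $|z^a_j-z^b_j|\le2\lambda_j$, we have $|z^a-z^b|_\lambda\le2\sqrt\Lambda$. Also $\|v\|_1\le\sqrt\Lambda\,|v|_\lambda$. Consecutive projections therefore have $\ell_1$ distance at most $2\Lambda/N\le2\varepsilon$.

Finally, $\Lambda\le R+\varepsilon$, so $N-1\le R/\varepsilon+1$. Each list has at most $R/\varepsilon+2$ points and costs at most $2R/\varepsilon+1$ programs. The ideal point costs $p$ more. □

### 2.3. Examples

In the first two examples $X=Y$ is a polytope and $f(x)=x$.

*Example 2.10.* Let $Y=\operatorname{conv}\{0,v^1,v^2,v^3\}$, where
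$$v^1=(-1,1,1),\qquad v^2=(1,-1,1),\qquad v^3=(1,1,-1).$$
Each sum $v^i+v^j$, $i\ne j$, is nonnegative and nonzero. So a convex combination that uses two of the $v^i$ is dominated. The segment $[0,v^1]$ minimizes $2y_1+y_2+y_3$. By symmetry, $E$ is the union of the three segments $[0,v^i]$.

In the notation of [1], we have $y^m=-e$ and may take $y^M=2e$. The segment from $\bar y=(-1,-1,1)$ to $y^M$ enters $G$ at $(0,0,4/3)$, because $y_1+y_2\ge0$ on $G$. This point is dominated by $0$. Thus [1, Proposition 2.3] fails for $p=3$.

This example also shows that "subharmonic" cannot be replaced by "convex" in Theorem 2.8. Suppose a continuous map $u:\operatorname{cl}\Omega\to E$ has convex components and takes all three values $v^i$. Write $u=\sum_it_iv^i$, where $t_i\ge0$ and at most one $t_i$ is positive at each point. Each $t_i$ is convex, since it is the mean of the two components of $u$ other than $u_i$.

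On the nonempty open set $U_i=\{\xi\in\Omega:t_i(\xi)>0\}$ we have $u_i=-t_i$, so $t_i$ is locally affine there. Let $l_i$ be an affine function agreeing with it near some point of $U_i$. Convexity gives $t_i\ge l_i$ and $u_i\ge-l_i$ on $\Omega$.

The sets $U_i$ are disjoint and $\Omega$ is connected, so $u(\xi^0)=0$ for some $\xi^0\in\Omega$. Then $l_i(\xi^0)=0$ for all $i$. Two of the three open half-spaces $\{l_i>0\}$ must meet arbitrarily near $\xi^0$. This contradicts the disjointness of the $U_i$.

*Example 2.11.* For $m\ge3$ let $Y$ be the convex hull of
$$z^k=\big(s_k,\ (2-s_k)^2,\ k\bmod2\big),\qquad s_k=k/m,\quad k=0,\dots,m.$$
Take $0<\eta<m^{-2}$ and $w(t)=(4-2t,1,\eta)$ for $0\le t\le1$. Then
$$\langle w(t),z^k\rangle=(s_k-t)^2+4-t^2+\eta\,(k\bmod2).$$
Thus $z^k$ is the unique minimizer for the weight $w(s_k)$, and it is efficient. Interpolating the weights visits every $z^k$ in order. The third objective then has variation at least $m$, although $R_3=1$.

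Every $y\in Y$ satisfies $y_2\ge(2-y_1)^2$ and $y_3\ge0$. So $z^2$ is the only efficient point with $y_1=s_2$. Every path in $E$ from $z^1$ to $z^3$ passes through it, and hence has $V(\gamma_3)\ge2=2R_3$. The factor $2$ in (2.5) is therefore optimal. Since $\|z^1-z^3\|_1\le10/m$, the length cannot be bounded by a fixed multiple of the distance between the endpoints.

*Example 2.12.* Let $X=[0,1]$, $0<\eta<1$, and
$$f_1(x)=x,\qquad f_j(x)=\max\{0,\,1-x/\eta^{j-2}\},\quad j=2,\dots,p.$$
Since $f_1+f_2=1$ on $X$, the set $E$ is the whole arc $f(X)$. On $[\eta^{j-1},\eta^{j-2}]$, the objective $f_j$ changes by $1-\eta$. Every path in $E$ from $f(0)$ to $f(1)$ thus has $\ell_q$ length at least $(p-1)(1-\eta)$, while $D_q\le p^{1/q}$. Hence the order $p^{1-1/q}$ in (2.6) is optimal for every $q$.

## 3. Application to Problem $(CP_X)$

Suppose every $f_j$ is positive on $X$, and put $h(y)=\prod_jy_j$. A global minimizer $y^*$ of $h$ over $Y$ is efficient. This fact underlies the method of [1] and the efficient point search of Benson and Boger [15].

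A search that moves within $E$ may have to increase $h$ several times before reaching $y^*$. Define the *total ascent* of a path by
$$A(\gamma)=V^+(\ln h\circ\gamma),$$
where $V^+$ denotes positive variation. The following bound involves only the ratio of the optimal value to $h(y^m)$, the initial lower bound used in [1]. It does not depend on the starting point or on the number of local minima.

**Theorem 3.1.** *For every $a\in E$ and $\varepsilon>0$ there is a path $\gamma$ in $E$ from $a$ to $y^*$ with*

$$A(\gamma)\le\ln\frac{h(y^*)}{h(y^m)}+\varepsilon. \tag{3.1}$$

*If $E$ is closed, one can take $\varepsilon=0$.*

*Proof.* Take $\gamma,\beta$ from Theorem 2.6 with $L(\gamma-\beta)\le\delta$, where $\delta$ is small. Put $m_j=\min\beta_j\ge y^m_j-\delta>0$. Since $\beta_j$ first decreases and then increases,
$$V^+(\ln\beta_j)=\ln(y^*_j/m_j),\qquad V(1/\beta_j)\le2/m_j.$$
The function $(\gamma_j-\beta_j)/\beta_j$ is therefore bounded in absolute value by $\delta/m_j$ and has variation at most $3\delta/m_j$. It follows that $V(\ln(\gamma_j/\beta_j))=O(\delta)$. Subadditivity of $V^+$ gives
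$$A(\gamma)\le\sum_j\ln\frac{y^*_j}{y^m_j-\delta}+O(\delta),$$
which proves (3.1) for small $\delta$. For closed $E$, use Theorem 2.3 and $\delta=0$. □

*Remark 3.2.* The coefficient of the logarithm in (3.1) cannot be lowered. Let $Y$ be the segment from $a=(2,M)$ to $y^*=(M,1)$, where $M>2$. The logarithm in (3.1) equals $\ln(M/2)$. Every path in $E$ from $a$ to $y^*$ passes through the midpoint, so its total ascent is at least
$$\ln\frac{(M+2)(M+1)}{8M}\ge\ln(M/2)-\ln4.$$

## 4. Conclusion

A closed efficient outcome set of problem $(VP_X)$ is convex in an intrinsic sense: line segments are replaced by paths along which all objectives are convex. This property characterizes such sets among compact sets of incomparable points. For every problem $(VP_X)$, it holds up to arbitrarily small total variation. The classical connectedness theorem thereby acquires a sharp bound for each objective, independent of the numbers of variables, constraints, and objectives.

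Two questions remain open. When $E$ is not closed, we obtain an exactly convex path in $\operatorname{cl}E$ and nearly convex paths in $E$, but we do not know whether an exactly convex path in $E$ always exists. We also do not know whether the chains (2.3) can be approximated in polynomial time. Algorithm 1 attains their worst-case order of length, but does not guarantee convexity.

## References

[1] L. Q. Thuy, N. T. B. Kim, and N. T. Thien, "Generating efficient outcome points for convex multiobjective programming problems and its application to convex multiplicative programming," *Journal of Applied Mathematics*, vol. 2011, Article ID 464832, 2011.

[2] B. Peleg, "Topological properties of the efficient point set," *Proceedings of the American Mathematical Society*, vol. 35, pp. 531–536, 1972.

[3] P. H. Naccache, "Connectedness of the set of nondominated outcomes in multicriteria optimization," *Journal of Optimization Theory and Applications*, vol. 25, pp. 459–467, 1978.

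[4] G. R. Bitran and T. L. Magnanti, "The structure of admissible points with respect to cone dominance," *Journal of Optimization Theory and Applications*, vol. 29, pp. 573–614, 1979.

[5] D. T. Luc, *Theory of Vector Optimization*, Springer, Berlin, Germany, 1989.

[6] J. Benoist, "Contractibility of the efficient set in strictly quasiconcave vector maximization," *Journal of Optimization Theory and Applications*, vol. 110, pp. 325–336, 2001.

[7] V. T. Hieu, "A connectedness result for convex polynomial multi-objective optimization without boundedness," arXiv:2610.01029, 2026.

[8] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, and H. Teramoto, "Topology of Pareto sets of strongly convex problems," *SIAM Journal on Optimization*, vol. 30, pp. 2659–2686, 2020.

[9] K. J. Arrow, E. W. Barankin, and D. Blackwell, "Admissible points of convex sets," in *Contributions to the Theory of Games*, vol. 2, pp. 87–91, Princeton University Press, Princeton, NJ, USA, 1953.

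[10] G. D. Birkhoff, "Dynamical systems with two degrees of freedom," *Transactions of the American Mathematical Society*, vol. 18, pp. 199–300, 1917.

[11] M. I. Henig, "Proper efficiency with respect to cones," *Journal of Optimization Theory and Applications*, vol. 36, pp. 387–407, 1982.

[12] D. H. Armitage and S. J. Gardiner, *Classical Potential Theory*, Springer, London, UK, 2001.

[13] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, pp. 324–353, 1974.

[14] P. L. Yu, "A class of solutions for group decision problems," *Management Science*, vol. 19, pp. 936–946, 1973.

[15] H. P. Benson and G. M. Boger, "Multiplicative programming problems: analysis and efficient point search heuristic," *Journal of Optimization Theory and Applications*, vol. 94, pp. 487–510, 1997.
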